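# The price of almost-sure safety for large linear systems with a norm constraint of any relative degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Q-learning adds a barrier-based safeguard to the greedy policy of a quadratic Q-function, at a cost in optimality that has not been quantified. This paper finds the smallest possible cost of safety for large systems. We consider $n$-state linear systems with Brownian noise in the input channel, a long-run quadratic cost, and one constraint $|Hx|^2\le\rho$ that must hold at all times with probability one. We assume dimension-free bounds on the data and on controllability, and an active constraint. We also assume that the first nonzero Markov parameter $HA^{r-1}B$ has squared Frobenius norm of order $n$.

For every $\varepsilon>0$ and large $n$, the optimal safe cost is within $n^\varepsilon$ of the cost of an LQR with a constant Lagrange multiplier, plus a term of order $n^{1/(2r+1)}$. This term is explicit up to a constant that depends only on $r$. No symmetry, full actuation, minimum phase property or controlled invariance of the constraint set is required. We construct a model-based controller that attains this cost and stays safe under every matched error in $A$. We also show that safeguarding the unconstrained LQR along the barrier direction can lose order $n$.

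## I. Introduction

A common way to make reinforcement learning safe is to correct the learned input with a control barrier function [1], [2]. Bandyopadhyay and Bhasin [3] apply this idea to continuous-time Q-learning. They minimize the unconstrained Q-function subject to a barrier inequality and then replace the Lagrange multiplier by a constant, which recovers the safeguarding controller of [4]. They note that the result is sub-optimal. This leaves two questions. How much must any safe controller lose? Can a quadratic Q-function with a scalar safeguard lose only that much?

Regret bounds for constrained LQR, such as [5], [6], concern discrete time and other notions of safety. They measure the cost of learning and do not evaluate the cost of the constraint. For diffusions, optimal control under almost-sure constraints is described by a singular Hamilton–Jacobi–Bellman equation [7] or, when noise and control cost are aligned, by a killed diffusion [8]. Both descriptions live in the full state space.

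The closest result on large systems known to us is due to Daudin [9]. It treats exchangeable particles with nondegenerate noise and a symmetric almost-sure constraint, and identifies the leading term of the cost. Cube-root corrections are familiar from essentially one-dimensional problems: Brownian motion above a wall [10], dynamic pricing in queues [11], and zeros of Bessel functions [12].

Typical plants are coupled without symmetry and have fewer inputs than states. Their constraints often have relative degree $r\ge2$, as when positions are constrained and forces are controlled. The constraint set may then admit no barrier function at all.

### A. Contributions

Under Assumptions 1–3 below, which make the conditions in the abstract precise, Theorem 1 shows that the infimum of the cost over all causal safe controls is

$$
J^*=J_0+\lambda_r\,\frac{\beta}{\gamma}\Big(\frac{\nu^2\gamma^2}{\beta}\Big)^{1/(2r+1)}+O(n^\varepsilon).
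$$

Here $J_0\asymp n$ is the optimal cost when the constraint is imposed only on average, and $\nu$ is its multiplier. The numbers $\beta,\gamma\asymp n$ are traces computed from a Lyapunov equation, and $\lambda_r$ is a constant of integrated Brownian motion. For $r=1$ it is the Airy constant of [10], [12]. The main contribution is the law for every $r$ and for underactuated plants, with a remainder smaller than any power of $n$.

The construction rests on an algebraic identity (Lemma 4). It shows that the linearized map from the feedback gain to the mean of $|Hx|^2$ has a polynomial right inverse, whatever the zeros of the plant. Steering second moments through the gain is the idea of covariance control [13]. Switching to a backup trajectory, which we use on rare events, is standard in safety filters [14].

Theorem 2 bounds from below the loss of safeguards of the type used in [3]. Theorem 3 treats a matched error in $A$.

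### B. Mathematical notations used

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\partial=d/dt$, and $*$ for convolution on $[0,t]$. Positive constants $c,C$ depend only on the parameters $\Lambda,r$ below. A matrix is *bounded* if its operator norm is at most $C$. We fix $0<\varepsilon<1/(4r+2)$ and take $n$ large in terms of $\Lambda,r,\varepsilon$.

We write $X=O_*(a)$ if $\sup_t(\mathbb E|X_t|^p)^{1/p}\le C_p\,a$ for every $p\ge1$. An event is *negligible* if its probability is $O(n^{-p})$ for every $p$. By Cauchy–Schwarz, an $O_*(n^C)$ variable restricted to a negligible event has mean $o(1)$.

## II. Problem Formulation and Preliminaries

Consider the system

$$
dx=(Ax+Bu)\,dt+B\Gamma\,dW,\qquad x(0)=0,\tag{1}
$$

where $x\in\mathbb R^n$, $B\in\mathbb R^{n\times m}$ has full column rank, $\Gamma$ is invertible, and $W$ is an $m$-dimensional Brownian motion. Controls are progressively measurable in a filtration for which $W$ is a Brownian motion, so they may use memory and randomization. After rescaling the input, the cost is

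$$
J(u)=\limsup_{t\to\infty}\frac1{2t}\,\mathbb E\int_0^t\big(x^\top Mx+|u|^2\big)\,ds,\qquad M\succ0 .
$$

Let $h(x)=\frac12(\rho-|Hx|^2)$ and $\mathcal S=\{h\ge0\}$. A control is *safe* if almost surely $x(t)\in\mathcal S$ for all $t$. Let $J^*$ be the infimum of $J$ over safe controls.

If $\mathcal S$ is bounded, the noise has to enter through $B$ as in (1). Otherwise some linear function of a safe state would be a Brownian motion with bounded drift, and could not remain bounded almost surely.

### A. Optimal control with the constraint on average

For $\nu>0$ let $P\succ0$ and $\Sigma$ solve

$$
A^\top P+PA-PBB^\top P+M+\nu H^\top H=0,\tag{2}
$$

$$
A_c\Sigma+\Sigma A_c^\top+B\Gamma\Gamma^\top B^\top=0,
$$

where $K=B^\top P$ and $A_c=A-BK$. Thus $-Kx$ is the greedy policy of the quadratic Q-function with state weight $M+\nu H^\top H$.

**Assumption 1.** The matrices $A,B,H,\Gamma^{\pm1},M^{\pm1}$ have norm at most $\Lambda$, and $\int_0^1e^{At}BB^\top e^{A^\top t}dt\succcurlyeq \mathbb I/\Lambda$.

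**Assumption 2.** For some $\nu\in[1/\Lambda,\Lambda]$, fixed from now on, $\operatorname{tr}(H\Sigma H^\top)=\rho$.

**Assumption 3.** $HA^jB=0$ for $0\le j\le r-2$, and $D=HA^{r-1}B$ satisfies $\|D\|_F^2\ge n/\Lambda$.

By Assumption 1, any $x$ can be steered to or from the origin in unit time with energy $C|x|^2$. Together with $A_c^\top P+PA_c\preccurlyeq-M$, this gives

$$
\|P\|\le C,\qquad\|e^{A_ct}\|\le Ce^{-ct},\qquad c\,\mathbb I\preccurlyeq\Sigma\preccurlyeq C\,\mathbb I .
$$

Assumption 3 holds for $A_c$ with the same $D$.

The *reference process* is the stationary solution of $d\bar x=A_c\bar x\,dt+B\Gamma\,dW$, with an independent $\bar x(0)\sim\mathcal N(0,\Sigma)$. Put $\bar y=H\bar x$, $\bar b=-D^\top\bar y$, and

$$
J_0=\tfrac12\operatorname{tr}\big((M+K^\top K)\Sigma\big),\qquad\gamma=\mathbb E|\bar b|^2,\qquad\beta=\mathbb E|\Gamma^\top\bar b|^2 .
$$

Since $\gamma\ge c\|H^\top D\|_F^2\ge c\|D^\top D\|_F^2\ge cn$, the numbers $J_0,\rho,\beta,\gamma$ are all of order $n$. Define

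$$
\kappa=\beta/\gamma,\qquad\omega=(\nu^2\gamma^2/\beta)^{1/(2r+1)},\qquad\text{so that}\quad\nu\sqrt\beta=\kappa\,\omega^{r+1/2}.\tag{3}
$$

**Lemma 1.** Let $u$ be safe with $J(u)<\infty$, and write $\langle\cdot\rangle=\limsup_t\frac1t\mathbb E\int_0^t(\cdot)$.

(a) If $|x|$ is bounded by a constant, then $J(u)=J_0+\big\langle\frac12|u+Kx|^2+\nu h(x)\big\rangle$.

(b) Let $e=x-\bar x$, $w=u+K\bar x$ and $\tilde h=h(\bar x)-\bar y^\top He$. Then $\dot e=Ae+Bw$, $\tilde h\ge0$, and

$$
J(u)=J_0+\big\langle\tfrac12|w|^2+\tfrac12e^\top Me+\nu\tilde h\big\rangle .
$$

*Proof.* For (a), apply Itô's formula to $\frac12x^\top Px$ and use (2) and Assumption 2.

For (b), note that $\tilde h=h(x)+\frac12|He|^2$. When the running cost is expanded around $(\bar x,-K\bar x)$, the cross term is $\bar x^\top Me-(K\bar x)^\top w$. By (2), this equals $-\nu\bar y^\top He$ minus the drift of $\bar x^\top Pe$. We have $\mathbb Eh(\bar x)=0$. Finite cost gives $\mathbb E|e(t)|^2=O(t)$, so the boundary term is $o(t)$. ∎

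### B. Fluctuations of the reference process

A *centred form* is a process $q=n^{-1/2}(\bar x^\top G\bar x-\operatorname{tr}G\Sigma)$ with $G$ bounded. Its variance is at most $C$. Since all moments of a Gaussian quadratic polynomial are comparable, $q=O_*(1)$. Its drift is again a centred form, and its diffusion coefficient is $O_*(1)$.

By the Burkholder–Davis–Gundy (BDG) inequality, the supremum of $|q|$ over a unit interval is $O_*(1)$. Hence $|q|<n^\varepsilon$ on any interval of polynomial length, outside a negligible event.

Examples of centred forms are $f=h(\bar x)/\sqrt\beta$ and

$$
\frac{|\bar x|^2-\operatorname{tr}\Sigma}{\sqrt n},\qquad\frac{|\bar b|^2-\gamma}{\sqrt n},\qquad\frac{|\Gamma^\top\bar b|^2-\beta}{\sqrt n}.\tag{4}
$$

Define a scalar Brownian motion by $dN=\bar b^\top\Gamma\,dW/|\Gamma^\top\bar b|$. By Assumption 3, $f$ has $r-1$ derivatives, all centred forms, and

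$$
df^{(r-1)}=\alpha_0\,dt+(1+\varsigma)\,dN.\tag{5}
$$

Here $\alpha_0$ is a centred form and $\varsigma=|\Gamma^\top\bar b|/\sqrt\beta-1=O_*(n^{-1/2})$.

### C. A scalar barrier problem

Under $\mathbb E_z$, let $d\xi^{(r-1)}=dN$ with $(\xi,\dots,\xi^{(r-1)})(0)=z$. Set

$$
Z_t=\sup_z\mathbb E_z\Big[e^{-\int_0^t\xi}\,;\ \xi\ge0\text{ on }[0,t]\Big],\qquad\lambda_r=-\lim_{t\to\infty}\frac{\log Z_t}{t}.\tag{6}
$$

The Markov property makes $Z_t$ submultiplicative, so the limit exists and $Z_t\ge e^{-\lambda_rt}$. For $r=1$, $\lambda_1=1.8557\ldots$ is the lowest Dirichlet eigenvalue of $-\frac12\frac{d^2}{d\xi^2}+\xi$ on the half-line. Define

$$
\Delta=\lambda_r\kappa\omega,\qquad I_T(\xi)=\omega^{r+1/2}\int_0^T\xi\,dt,\qquad S_T(\xi)=\max_{j<r}\,\sup_{[0,T]}\omega^{r-j-1/2}|\xi^{(j)}| .
$$

**Lemma 2.** We have $0<\lambda_r<\infty$. There is $d=d(r)$ such that, for each $\theta\ge0$ and all $\omega T$ large in terms of $\theta$,

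$$
e^{-\lambda_r\omega T}\le\sup_z\mathbb E_z\big[e^{-I_T+\theta S_T};\ \xi\ge0\big]\le C_\theta(\omega T)^d\,e^{-\lambda_r\omega T}.\tag{7}
$$

*Proof.* By Brownian scaling we may take $\omega=1$. Anderson's inequality gives $Z_1\le\mathbb E_0e^{-\int_0^1|\xi|}<1$, so $\lambda_r>0$. Take a small ball around $(1,0,\dots,0)$. By the Cameron–Martin theorem, from any point of the ball there is probability at least $c$ of keeping $0<\xi<2$ on $[0,1]$ and ending in the ball. So $\lambda_r<\infty$.

Write $\xi=p+\xi_0$, where $p$ is a polynomial of degree less than $r$ and $\xi_0$ starts from zero. For $L\ge\frac12$, rescaling and equivalence of norms give $\int_0^L|p|\ge c_rL\,S_L(p)$. Since $S_L(\xi_0)$ has Gaussian tails,

$$
\sup_z\mathbb E_z\exp\Big(-\int_0^L|\xi|+\theta S_L\Big)<\infty\qquad\text{if }\theta\le c_rL.\tag{8}
$$

Let $\mathcal T$ be the time-one Feynman–Kac operator in (6), whose $j$th power has supremum norm $Z_j$. Use (8) on $[0,\frac12]$ and the Gaussian transition density on $[\frac12,1]$. This shows that $\mathcal T$ has a bounded kernel with respect to the finite measure $e^{-c|z|}dz$. Hence $\mathcal T$ is compact on the corresponding $L^2$ space and maps it boundedly into the bounded functions. Its spectral radius on $L^2$ is therefore $e^{-\lambda_r}>0$.

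The nonzero spectrum of a compact operator consists of isolated eigenvalues of finite algebraic multiplicity. It follows that $Z_t\le C(1+t)^{d'}e^{-\lambda_rt}$ for some $d'$.

Finally, fix $L\ge\max(1,\theta/c_r)$ and cover $[0,T]$ by at most $T+1$ subintervals $[a,a+L]$. The supremum in $S_T$ is attained on one of them. By (8) and the Markov property, each contributes at most $C_\theta Z_aZ_{T-a-L}$. ∎

Now add a scalar control $g$:

$$
d\xi^{(r-1)}=g\,dt+dN.\tag{9}
$$

If $\int_0^Tg^2<\infty$ and the initial value is $z$, Girsanov's theorem and localization give

$$
\mathbb E\exp\Big(-F(\xi)-\int_0^Tg\,dN-\tfrac12\int_0^Tg^2\Big)\le\mathbb E_ze^{-F}\tag{10}
$$

for every path functional $F$. The Boué–Dupuis formula [15] states that, for bounded measurable $F$,

$$
-\log\mathbb E_ze^{-F}=\inf_g\ \mathbb E\Big[F(\xi)+\tfrac12\int_0^Tg^2\Big],
$$

where $g$ ranges over controls progressively measurable with respect to $N$.

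**Lemma 3.** Let $T=n^4$. There are an initial value, such a control $g$, and an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le Ce^{-n}$, with the following properties. Surely $\int_0^Tg^2\le C\omega T$. On $\mathcal A$, $\xi\ge0$ and $S_T\le C\log n$. Moreover,

$$
\mathbb E\Big[\tfrac12\int_0^Tg^2+I_T\mathbf 1_{\mathcal A}\Big]\le\lambda_r\omega T+2 .
$$

Consequently $\xi^{(j)}=O_*(\omega^{-1/2}\log n)$ for $j<r$.

*Proof.* Choose $z$ with $\mathbb E_z[e^{-I_T};\xi\ge0]\ge\frac12e^{-\lambda_r\omega T}$. By (7) with $\theta=1$, paths with $S_T>C\log n$ contribute at most $\frac14e^{-\lambda_r\omega T}$. Let $F=I_T$ on the remaining nonnegative paths, and $F=e^{2n}$ on all other paths. Then $F_0:=-\log\mathbb E_ze^{-F}\le\lambda_r\omega T+\log4$.

Take $g$ within $e^{-n}$ of the infimum in the Boué–Dupuis formula. Markov's inequality gives $\mathbb P(F=e^{2n})\le e^{-n}$. The variable $X=F+\int g\,dN+\frac12\int g^2-F_0$ satisfies $\mathbb EX\le e^{-n}$ and, by (10), $\mathbb Ee^{-X}\le1$. Thus $\mathbb E[e^{-X}-1+X]\le e^{-n}$, and $\mathbb P(X>1)\le e^{1-n}$.

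The exponential martingale inequality gives $\int g\,dN+\frac14\int g^2\ge-2n$, except with probability $e^{-n}$. Let $\mathcal A$ be the complement of these three exceptional events. On $\mathcal A$ we have $\int g^2\le C\omega T$. Set $g$ to zero once this bound is reached, which changes nothing on $\mathcal A$. The last claim follows because $\xi^{(j)}=O_*(n^C)$ and $\mathcal A^c$ is negligible. ∎

## III. Near-Optimal Safeguarding

The controller has the form $u=-Kx+(\text{safeguard})$ and works in episodes of length $T=n^4$. It recovers $W$ from $x$ and $u$ through (1), and simulates $\bar x$. The safeguard makes $h(x)/\sqrt\beta$ follow the scalar process $\xi$ of Lemma 3.

### A. Steering the barrier function

Let $Y(t)=e^{A_c^\top t}H^\top He^{A_ct}$. For a signal $U(t)\in\mathbb R^{m\times n}$ define

$$
(\mathcal GU)(t)=\int_0^t\operatorname{tr}\big(Y(t-s)BU(s)\big)\,ds .
$$

For deterministic $U$, this is the first-order change of $\frac12\mathbb E|Hx|^2$ caused by the extra input $U\Sigma^{-1}\bar x$. Put

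$$
U_1=\frac{D^\top H\Sigma}{\gamma},\qquad U_0(s)=\frac{\big[(s-A_c)^{r-1}(s-2A_c)A_c^{r-1}B\big]^\top}{\|D\|_F^2},\qquad k(t)=\operatorname{tr}\big(Y(t)BU_1\big).
$$

The matrix $U_1$ and the coefficients of $U_0$ have norm at most $C/n$. Hence $|k^{(j)}(t)|\le C_je^{-ct}$.

**Lemma 4.** Let $\mu$ vanish near $0$ and have an absolutely continuous $(r-1)$th derivative. Put $\varphi=k^{(r)}*\mu$ and $U=\mu^{(r)}U_1-U_0(\partial)\varphi$. Then $\mathcal GU=\mu$.

*Proof.* The Laplace transform $\hat Y(s)$ is symmetric and satisfies

$$
s\hat Y-A_c^\top\hat Y-\hat YA_c=H^\top H .
$$

Let $B_j=A_c^jB$. For $j\le r-2$ we have $HB_j=0$, so $B_j^\top\hat Y(s-A_c)=B_{j+1}^\top\hat Y$. Therefore

$$
\operatorname{tr}\big[B^\top\hat Y(s-A_c)^{r-1}(s-2A_c)B_{r-1}\big]
=\operatorname{tr}\big[B_{r-1}^\top(s\hat Y-2\hat YA_c)B_{r-1}\big]=\|D\|_F^2,
$$

where the last step uses the symmetry of $\hat Y$. This says that $\operatorname{tr}(\hat YBU_0)=1$, that is, $\mathcal G(U_0(\partial)\varphi)=\varphi$.

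Next, $k^{(j)}(0)=0$ for $j\le r-2$, and $k^{(r-1)}(0)=\operatorname{tr}(DU_1H^\top)=1$. Integration by parts gives $\mathcal G(\mu^{(r)}U_1)=k*\mu^{(r)}=\mu+\varphi$. ∎

Let $\eta$ solve $(1+\partial)^r\eta=\varsigma\dot N$ in the Itô sense, with zero initial data. Then $\eta^{(j)}=O_*(n^{-1/2})$ for $j<r$. Let $\chi$ be a fixed smooth function that vanishes near $0$ and equals $1$ for $t\ge1$. Define

$$
\mu=\chi\cdot\big(\xi+n^\varepsilon/\sqrt\beta-f+\eta\big),\qquad v=-\sqrt\beta\,U\Sigma^{-1}\bar x,\tag{11}
$$

with $U$ from Lemma 4. That lemma applies because, by (5) and (9), the martingale parts of $\mu^{(r-1)}$ cancel.

Let $\dot e=A_ce+Bv$ with $e(0)=0$. Then $x^1=\bar x+e$ is the trajectory that starts from $\bar x(0)$ under the input $-Kx+v$.

**Lemma 5.** Outside a negligible event, $h(x^1)\ge n^\varepsilon/2$ and $|x^1|\le C\sqrt n$ on $[1,T]$. Moreover,

$$
\mathbb E\int_1^T\big(\tfrac12|v|^2+\nu|h(x^1)|\big)\,dt\le T(\Delta+Cn^\varepsilon).\tag{12}
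$$

*Proof.* We have $\mu^{(j)}=O_*(1)$ for $j<r$, and hence $\varphi^{(j)}=O_*(1)$ for $j\le r$. There are bounded matrices $L,L_j$ such that

$$
v=n^{-1/2}\Big(\mu^{(r)}L+\sum_{j=0}^r\varphi^{(j)}L_j\Big)\bar x .
$$

*Size of $e$.* The process $e'=e-n^{-1/2}\mu^{(r-1)}BL\bar x$ satisfies

$$
de'=\big(A_ce'+O_*(1)\big)dt-n^{-1/2}\mu^{(r-1)}BLB\Gamma\,dW .
$$

The diffusion coefficient has Frobenius norm $O_*(1)$. Stability of $A_c$ and the BDG inequality give $e=O_*(1)$.

*Tracking.* Fix $t$. Itô's formula for $s\mapsto\bar x(s)^\top Y(t-s)e(s)$ gives

$$
\bar y(t)^\top He(t)=\int_0^t\bar x^\top Y(t-s)Bv\,ds+\int_0^te^\top Y(t-s)B\Gamma\,dW .
$$

The stochastic integral is $O_*(1)$. Splitting each quadratic form in $\bar x$ into its mean and its fluctuation, the first integral becomes

$$
-\sqrt\beta\,(\mathcal GU)(t)+\int_0^t\Big(\mu^{(r)}q+\sum_j\varphi^{(j)}q_j\Big)ds .
$$

Here $q$ and $q_j$ are the centred forms with matrices $Y(t-s)BL$ and $Y(t-s)BL_j$. These forms, their drifts and their diffusion coefficients are $O_*(1)$ times $e^{-c(t-s)}$. After one integration by parts in the term $\mu^{(r)}q$, the last integral is therefore $O_*(1)$.

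Since $h(x^1)=h(\bar x)-\bar y^\top He-\frac12|He|^2$, Lemma 4 and (11) give

$$
h(x^1)=\sqrt\beta\,\xi+n^\varepsilon+O_*(1),\qquad1\le t\le T.\tag{13}
$$

Because $\int g^2\le C\omega T$, the error term in (13) has increments $O_*(n^C|t-s|^{1/2})$. Apply a union bound on a polynomially fine grid, and Kolmogorov's continuity estimate between grid points. Outside a negligible event, the error is then at most $n^\varepsilon/2$ throughout $[1,T]$. The same argument bounds $|e|$ by $n^\varepsilon$. With Lemma 3 and (4), this proves the first claim.

*Cost.* For $t\ge1$ write $v=(\sqrt\beta/\gamma)\,g\,\bar b+v_1$. The term $v_1$ is a finite sum of terms $n^{-1/2}aL'\bar x$, with $L'$ bounded and $a\in\{\mu^{(r)}-g,\varphi,\dots,\varphi^{(r)}\}$. Note that $\mu^{(r)}-g$ is a fixed linear combination of $\alpha_0,\eta,\dots,\eta^{(r-1)}$.

Thus $v_1=O_*(1)$, and $\psi=\sqrt\beta\,\bar b^\top v_1/\gamma$ is an Itô process. Its value and diffusion coefficient are $O_*(1)$, and its drift is at most $O_*(1)(1+|g|)$. We have

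$$
\tfrac12|v|^2=\tfrac\kappa2\,g^2\,|\bar b|^2/\gamma+g\psi+O_*(1).
$$

Outside a negligible event, $|\bar b|^2/\gamma\le1+Cn^{\varepsilon-1/2}$ on $[0,T]$. Since $\omega n^{\varepsilon-1/2}\le C$, the first term contributes at most $\frac\kappa2\mathbb E\int g^2+CT$. For the second, apply the product rule to $\xi^{(r-1)}\psi$. Lemma 3 and Cauchy–Schwarz give

$$
\Big|\mathbb E\int_1^Tg\psi\Big|\le CT+C\,\omega^{-1/2}\log n\cdot\sqrt T\cdot\sqrt{\omega T}\le CT\log n .
$$

Finally, (13) and (3) give $\nu\,\mathbb E\int_1^T|h(x^1)|\le\kappa\,\mathbb E[I_T\mathbf 1_{\mathcal A}]+CTn^\varepsilon$. Lemma 3 now yields (12). ∎

**Remark 1.** For $r=1$, the leading term of $v$ is a scalar gain times $B^\top\nabla h(\bar x)$, like the safeguard in [3], [4]. The lower-order term $v_1$ cancels the delayed effect of this input on $h$. It is the reason that no minimum phase condition is needed.

### B. From high probability to probability one

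Suppose that an episode starts from a state with $|x|\le1$. The controller draws a fresh $\bar x(0)$ and proceeds as follows.

*Entry and exit.* Let $dz=-n^2z\,dt+dW$ with $z(0)=0$, and let $v^0=-n^2\Gamma z$. Then $z=O_*(n^{-1/2})$ and $|v^0|^2=O_*(n^3)$. Outside a negligible event, $\sup_{[0,T]}|z|\le n^{-1/4}$. The trajectory $x^0$ from the actual initial state under $-Kx+v^0$ solves $dx^0=A_cx^0dt+B\Gamma\,dz$. Hence

$$
|x^0(t)-e^{A_ct}x(0)|\le C\sup|z| .
$$

Let $\vartheta(t)$ vanish on $[0,1]$, rise linearly to $1$ during $[1,n+1]$, stay at $1$, and fall linearly to $0$ during $[T-n,T]$. The *planned safeguard* is

$$
v'=\vartheta v+(1-\vartheta)v^0 .
$$

Its trajectory is $x'=\vartheta x^1+(1-\vartheta)x^0+x^2$, where $\dot x^2=A_cx^2-\dot\vartheta(x^1-x^0)$ and $x^2(0)=0$.

Let $\mathcal B$ be the event on which the pathwise bounds of Lemma 5 and the bound on $\sup|z|$ hold. It does not depend on $x(0)$, and its complement is negligible. On $\mathcal B$ we have $|x^2|\le C/\sqrt n$, which changes $h$ by at most $C$. By concavity of $h$, on $\mathcal B$,

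$$
h(x')\ge1\ \text{ and }\ |x'|\le C\sqrt n\ \text{ on }[0,T],\qquad|x'(T)|\le\tfrac12 .\tag{14}
$$

*Backup.* Let $\mathcal F_t$ be generated by $\bar x(0)$ and the noise of the episode. The martingale $\pi_t=\mathbb P(\mathcal B\mid\mathcal F_t)$ is continuous. The controller applies $v'$ until $\tau=\inf\{t:\pi_t\le\frac12\}$. If this time is not reached by $T$, then $\mathcal B$ has occurred. By Doob's inequality, $\mathbb P(\tau\le T)\le2\mathbb P(\mathcal B^c)$.

If $0<\tau\le T$, then $\pi_\tau=\frac12$. Write $\mathbb E^*=2\,\mathbb E[\,\cdot\,\mathbf 1_{\mathcal B}\mid\mathcal F_\tau]$, and for $t\ge\tau$ set

$$
x^*=\mathbb E^*x',\qquad v^*=\mathbb E^*v'+\Gamma\,\tfrac{d}{dt}\mathbb E^*W .
$$

The derivative exists and has $L^2$ norm at most $\sqrt2$, because $|\mathbb E^*\int_\tau^Ta^\top dW|\le\sqrt2\,\|a\|_{L^2}$ for every deterministic $a$. Then $\dot x^*=A_cx^*+Bv^*$ and $x^*(\tau)=x'(\tau)$. The conditions in (14) are convex, so $x^*$ satisfies them. If $\tau=0$, take $v^*=0$ and $x^*=e^{A_ct}x(0)$, which also satisfies (14).

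After $\tau$ the safeguard is $v^*+\Gamma\phi$, where

$$
\phi_i=-n^2\tan(n^2\tilde z_i),\qquad d\tilde z=\phi\,dt+dW,\qquad\tilde z(\tau)=0 .
$$

The barrier $-\log\cos(n^2\tilde z_i)$ has differential $\frac12(n^4-\phi_i^2)\,dt-\phi_i\,dW_i$. Hence $|\tilde z_i|<\pi/(2n^2)$ at all times, and $\int|\phi|^2=O_*(n^C)$. It follows that $|x-x^*|\le C\sup|\tilde z|\le Cn^{-3/2}$.

In every case the episode is safe, satisfies $|x|\le C\sqrt n$, and ends with $|x|\le1$. Let $\hat u_{\rm safe}$ denote the control obtained by repeating it.

### C. Safety and optimality analysis

**Theorem 1.** Let Assumptions 1–3 hold, let $0<\varepsilon<1/(4r+2)$, and let $n\ge n_0(\Lambda,r,\varepsilon)$. Then $\hat u_{\rm safe}$ is safe, and

$$
J_0+\Delta-Cn^\varepsilon\le J^*\le J(\hat u_{\rm safe})\le J_0+\Delta+Cn^\varepsilon,
$$

where

$$
\Delta=\lambda_r\frac\beta\gamma\Big(\frac{\nu^2\gamma^2}{\beta}\Big)^{1/(2r+1)}\asymp n^{1/(2r+1)} .
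$$

*Proof.* Safety was shown above.

**Upper bound.** By Lemma 1(a), it suffices to bound the mean of $\int(\frac12|u+Kx|^2+\nu h)$ over one episode. This integral is $O_*(n^C)$, so the negligible event $\{\tau\le T\}$ contributes $o(1)$.

On the complement, $|v'|^2\le\vartheta|v|^2+(1-\vartheta)|v^0|^2$. Also $h(x')\le h(x^1)+C$ where $\vartheta=1$, and $h\le\rho/2$ everywhere. The set $\{\vartheta<1\}$ has length at most $2n+1$. These terms add at most $Cn^4=CT$ to (12).

**Lower bound.** Let $u$ be safe with finite cost, and use the notation of Lemma 1(b). Take any unit interval, relabel it $[0,1]$, and put

$$
\mathcal C=\int_0^1\big(\tfrac12|w|^2+\tfrac14e^\top Me+\nu\tilde h\big)dt\ge0,\qquad\zeta=n^\varepsilon+|e| .
$$

We prove that

$$
\mathbb E\,\mathcal C\ge\Delta-C\Big(\mathbb E\int_0^1\zeta^2\Big)^{1/2}.\tag{15}
$$

This suffices, because the unused term $\frac14\mathbb E\int e^\top Me$ absorbs the part of the error that involves $e$.

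*Step 1: dynamics of $\tilde h$.* Call a process *tame* if it is a centred form plus $n^{-1/2}\bar x^\top Ge$, with $G$ bounded. Its drift is then a tame process plus $n^{-1/2}\bar x^\top GBw$. Its diffusion coefficient is at most $C(|\bar x|+|e|)/\sqrt n$.

By Assumption 3, $\tilde\xi=\tilde h/\sqrt\beta$ and its first $r-1$ derivatives are tame, and

$$
d\tilde\xi^{(r-1)}=\big(\alpha+\bar b^\top w/\sqrt\beta\big)dt+dN+d\mathcal M,
$$

$$
d\mathcal M=\varsigma\,dN-\beta^{-1/2}(He)^\top D\Gamma\,dW,\qquad\mathcal M_0=0,
$$

with $\alpha$ tame.

*Step 2: stopping.* Let $\mathcal E(t)=|e(0)|^2+\int_0^t(|w|^2+|e|^2)$. From $\dot e=Ae+Bw$ we get $|e(t)|^2\le C\mathcal E(t)$ and $\mathcal E(1)\le C\,\mathcal C$. Choose $C_1=C_1(\Lambda,r)$ so large that

$$
\mathcal C/\kappa\ge(\lambda_r+1)\omega\qquad\text{on }\Omega_1=\{\mathcal E(1)\ge C_1\omega\}.\tag{16}
$$

Consider the centred forms in (4), together with those in $\tilde\xi^{(r-1)}$, in $\alpha$ and in the drift of $\alpha$. Let $\Omega_2$ be the negligible event that one of them reaches $n^\varepsilon$ in absolute value on $[0,1]$. Let $\sigma$ be the first time at which either threshold is reached, capped at $1$.

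Before $\sigma$ the following bounds hold:

- $\zeta\le C\sqrt\omega$ and $|\alpha|+|\tilde\xi^{(r-1)}|\le C\zeta$.
- The drift of $\alpha$ is at most $C(\zeta+|w|)$, and its diffusion coefficient is at most $C$.
- The diffusion coefficient of $\mathcal M$ is at most $C\zeta/\sqrt n$.

Put $g=(\alpha+\bar b^\top w/\sqrt\beta)\mathbf 1_{t<\sigma}$, and let $\xi$ solve (9) with the initial data of $\tilde\xi$. Then $\int g^2\le C\omega$. So $X=\int_0^1g\,dN$ satisfies $\mathbb EX=0$ and $\mathbb EX^2\le C\omega$. On $[0,\sigma]$ we have

$$
\xi^{(r-1)}=\tilde\xi^{(r-1)}-\mathcal M,\qquad|\xi-\tilde\xi|\le\mathcal M^*:=\sup_{t\le\sigma}|\mathcal M_t| .
$$

*Step 3: the cross term.* Apply the product rule to $\xi^{(r-1)}\alpha$ on $[0,\sigma]$. In the boundary and drift terms, use $|\xi^{(r-1)}|\le\omega^{-1/2}S_1(\xi)$ and $\int_0^\sigma(\zeta+|w|)\le C\sqrt\omega$. The covariation term is at most $C$. Hence, for a constant $\theta=\theta(\Lambda,r)$,

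$$
\Big|\int_0^\sigma g\alpha\,dt\Big|\le\theta S_1(\xi)+C+|X'|,\tag{17}
$$

where $X'$ collects the two stochastic integrals. The Itô isometry and Doob's inequality give

$$
\mathbb E|X'|+\sqrt n\,\mathbb E\mathcal M^*\le C\Big(\mathbb E\int_0^1\zeta^2\Big)^{1/2}.\tag{18}
$$

*Step 4: comparison with the scalar problem.* Let $\xi_-=\max(-\xi,0)$ and

$$
F(\xi)=I_1(\xi)+2\omega^{r+1/2}\sup_{[0,1]}\xi_--\theta S_1(\xi).
$$

On the set $j\le\omega^{r+1/2}\sup\xi_-<j+1$, shift the path upward by $(j+1)\omega^{-r-1/2}$. The shifted path is nonnegative, $I_1$ grows by $j+1$, and $S_1$ changes by at most $(j+1)/\omega$. A shift only changes the initial value, so (7) gives

$$
\sup_z\mathbb E_ze^{-F}\le C\omega^de^{-\lambda_r\omega}\sum_{j\ge0}e^{(j+1)(1+\theta/\omega)-2j}\le C\omega^de^{-\lambda_r\omega}.
$$

Let $\Xi=F(\xi)+X+\frac12\int g^2$. Applying (10) conditionally on the initial data yields $\mathbb Ee^{\lambda_r\omega-\Xi}\le C\omega^d$. By Jensen's inequality,

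$$
\mathbb E(\lambda_r\omega-\Xi)_+\le C\log n.\tag{19}
$$

*Step 5: conclusion.* Outside $\Omega_1\cup\Omega_2$ we have $\sigma=1$, and Cauchy–Schwarz gives

$$
\kappa(g-\alpha)^2\le|w|^2|\bar b|^2/\gamma\le(1+Cn^{\varepsilon-1/2})|w|^2 .
$$

Since $\int|w|^2\le C_1\omega$, it follows that

$$
\tfrac12\int|w|^2\ge\tfrac\kappa2\int g^2-\kappa\int g\alpha-C .
$$

Since $\tilde\xi\ge0$, we also have $\sup\xi_-\le\mathcal M^*$. So by (3),

$$
\nu\int\tilde h=\kappa I_1(\tilde\xi)\ge\kappa\big(F(\xi)+\theta S_1(\xi)\big)-C\sqrt n\,\mathcal M^* .
$$

Adding these bounds and using (17) gives $\mathcal C/\kappa\ge\lambda_r\omega-X-\mathcal R$, where

$$
\mathcal R=(\lambda_r\omega-\Xi)_++|X'|+C\sqrt n\,\mathcal M^*+C+X^2/\omega+(\lambda_r+1)\omega\mathbf 1_{\Omega_2}.
$$

Because $-X\le\omega+X^2/\omega$, the same inequality holds on $\Omega_1$ by (16), and on $\Omega_2$ since $\mathcal C\ge0$. Taking expectations and using (18) and (19) proves (15). ∎

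The next result concerns laws that correct a fixed linear gain along the barrier direction. For $r=1$ and a barrier that is a function of $h$, they include both the exact-multiplier law and the constant-multiplier law of [3], with fixed weights. For $r\ge2$, the direction is that of high-order barrier filters [2].

**Theorem 2.** Let Assumptions 1–3 hold, let $n$ be large, and let $\|K_0\|\le\Lambda$. Put

$$
\delta=\min_{a\in\mathbb R}\mathbb E\big|(K-K_0)\bar x+a\bar b\big|^2 .
$$

Every safe control of the form $u=-K_0x-a(t)D^\top Hx$, with an arbitrary scalar process $a(t)$, satisfies $J(u)\ge J_0+c\delta-C$.

*Proof.* Let $a_0$ be the minimizer and $p=(K-K_0)\bar x+a_0\bar b$. Then $|a_0|\le C$, $\delta\le Cn$ and $\mathbb Ep^\top\bar b=0$. With $b=-D^\top Hx=\bar b+O(|e|)$, we have

$$
w=p+(a-a_0)b+O(|e|).
$$

By Gaussian concentration, at each time the following hold together with probability at least $\frac12$:

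$$
\sqrt\delta-C\le|p|\le C\sqrt n,\qquad|p^\top\bar b|\le C\sqrt n,\qquad|\bar b|\ge c\sqrt n .
$$

On this event, suppose that $|e|\le c'\sqrt n$ for a small constant $c'$. Then

$$
|w|+C|e|\ge|p|-|p^\top b|/|b|\ge\sqrt\delta-C(1+|e|).
$$

If instead $|e|>c'\sqrt n$, then $\sqrt\delta\le C|e|$. So $\mathbb E(|w|^2+|e|^2)\ge c\delta-C$, and Lemma 1(b) applies. ∎

Finally, let the system matrix be uncertain. The components of (1) orthogonal to the range of $B$ carry no noise, so statistical error affects only the matched part of $A$.

**Theorem 3.** Under the hypotheses of Theorem 1, apply the controller designed for $A$ to the plant with matrix $A+B\Theta$, the closed loop being understood as a weak solution. The closed loop is safe for every $\Theta$. If $\|\Theta\|\le n^{-4}$, its cost is within $Cn^\varepsilon$ of the optimal safe cost of that plant.

*Proof.* The controller reconstructs $\hat W=W+\int\Gamma^{-1}\Theta x\,dt$ in place of $W$. The state is the same functional of $\hat W$ and the random draws as before, and $|x|\le C\sqrt n$ under the nominal law. By Girsanov's theorem, the new closed-loop law is equivalent to the nominal one on each finite horizon. It is therefore safe.

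Let $\|\Theta\|\le n^{-4}$. Conditionally on the past, the Girsanov density of one episode differs from $1$ by at most $C\|\Theta\|\sqrt{nT}\le Cn^{-3/2}$ in $L^2$. The cost of the episode has $L^2$ norm at most $CnT$. Hence the average cost changes by at most $C$.

The map $u\mapsto u+\Theta x$ takes safe controls of the perturbed plant to safe controls of (1), and multiplies the cost by at most $1+C\|\Theta\|$. So the perturbed optimum is at least $J^*-C$. Theorem 1 completes the proof. ∎

**Remark 2.** Theorems 1 and 2 show where a constant multiplier is useful. Placed in the Q-function, it changes the linear gain and accounts for the whole cost of order $n$. A multiplier placed only in front of the barrier gradient cannot do this when $\delta\asymp n$, however it varies in time.

## IV. Examples

Take $n/2$ copies of the plant simulated in [3],

$$
\dot x_1=x_2,\qquad dx_2=(1.6x_1+2.8x_2+u)\,dt+dW,
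$$

each with state weight $\mathbb I_2$ and input weight $0.1$. Fix $\nu>0$ and define $\rho$ by Assumption 2. After rescaling the input, Assumptions 1–3 hold for both constraints below. They continue to hold under any bounded linear coupling that enters through the inputs.

| Constraint | $r$ | $J^*-J_0$ | Loss of any safe law of Theorem 2 with the unconstrained LQR gain (uncoupled case) |
|---|---|---|---|
| Norm of the whole state | 1 | $\asymp n^{1/3}$ | at least $cn$ |
| Norm of the positions | 2 | $\asymp n^{1/5}$ | at least $cn$ |

To verify the last column, write the gain of one copy as $(k_1,k_2)$ in the original units. In both rows the Riccati equation gives

$$
k_1=1.6+\sqrt{2.56+10(1+\nu)},
$$

and in the second row it gives $k_2=2.8+\sqrt{17.84+2k_1}$. Both increase strictly with $\nu$. In the first row, the barrier direction involves only velocities and cannot reproduce the change in $k_1$. In the second row, it involves only positions and cannot reproduce the change in $k_2$. Positions and velocities are uncorrelated in steady state, so $\delta\asymp n$ in both cases.

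As a check on the coefficient, take $A=0$, $B=H=\Gamma=\mathbb I$ and $\rho=n$, in the limiting case $M=0$, which lies outside Assumption 1. The optimal cost is then the first Dirichlet eigenvalue $j_{n/2-1,1}^2/(2n)$ of the ball, where $j_{a,1}$ is the first positive zero of the Bessel function $J_a$. Here $\nu=\frac14$ and $\beta=\gamma=n$, so the formula of Theorem 1 reads $n/8+\lambda_1(n/16)^{1/3}$. This agrees with the classical expansion $j_{a,1}=a+1.8557\ldots a^{1/3}+O(a^{-1/3})$ [12].

## V. Conclusions

Under Assumptions 1–3, enforcing a norm constraint at all times costs $\lambda_r\kappa\omega\asymp n^{1/(2r+1)}$ more than enforcing it on average, up to an error $O(n^\varepsilon)$. The greedy policy of a quadratic Q-function with a constant multiplier attains this cost when combined with a safeguard driven by one scalar control problem and a rarely used backup.

The results are asymptotic in $n$, concern a single constraint, and allow unbounded inputs. The design uses a model, and we prove no learning rate. The scalar control is obtained from a variational formula, and the backup uses conditional expectations for which we claim no efficient algorithm. Natural next problems are a computable backup, several constraints, and the value of $\lambda_r$ for $r\ge2$.
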